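\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\om}{\widetilde{\omega}^2_L}
\newcommand{\est}{\widehat{\theta}_n}

\begin{document}
\title{A SHORT PROOF OF THE $\omega^2$ LIMIT IN THRESHOLD SELECTION
FOR THE EXTREMAL INDEX}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markovich and Rodionov select the threshold of an extremal index estimator
with a statistic built from the $k$ largest inter-exceedance times. Their main
theorem states that this statistic, with the estimator substituted, has the
Cram\'er-von Mises-Smirnov limit law. We derive the theorem from the triangle
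inequality in $\mathbb R^k$ and the means of uniform order statistics. The
logarithmic condition on the rate of the estimator is not needed. The theorem
assumes that the largest inter-exceedance times are close to exponential order
statistics, and the original proof uses this uniformly in the rank. Our proof
requires a weaker form of uniformity. A separate example shows that the
statement is false if no uniformity is assumed.
\\ \\
\textbf{Keywords}: Extremal index; Discrepancy method;
Cram\'er-von Mises-Smirnov statistic; Inter-exceedance times; Order statistics
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be observations of a stationary sequence with marginal tail
function $\overline F$, and put $M_n=\max\{X_1,\dots,X_n\}$. The sequence has
extremal index $\theta\in(0,1]$ if every $\tau>0$ admits levels $u_n$ with
$n\overline F(u_n)\to\tau$ and $P\{M_n\le u_n\}\to e^{-\theta\tau}$
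(Leadbetter et al.\ 1983).

Suppose that $N$ observations exceed a threshold $u$. Let $T_1,\dots,T_L$,
$L=N-1$, be the gaps between successive exceedances, and let
$Y_{1,L}\le\dots\le Y_{L,L}$ be the order statistics of $Y_i=(N/n)T_i$.
Ferro and Segers (2003) showed that in the limit a normalized gap is
exponential with mean $1/\theta$ with probability $\theta$, and is zero
otherwise. Their intervals estimator and the $K$-gaps estimator of S\"uveges
and Davison (2010) rest on this law, and both depend on $u$.

Markovich and Rodionov (2020), cited below as MR, choose $u$ by a discrepancy
method. It measures the fit of the $k$ largest gaps to the exponential law by
\begin{equation}\label{stat}
\om(\vartheta)=\sum_{i=L-k+1}^{L}
\left(\frac{1-\vartheta e^{-\vartheta Y_{i,L}}-t_k}{1-t_k}
-\frac{i-(L-k)-0.5}{k}\right)^2+\frac1{12k},
\end{equation}
where $t_k=1-\vartheta e^{-\vartheta Y_{L-k,L}}$. The method is justified by
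their Theorem 3: for a sufficiently accurate estimator $\est$, the statistic
$\om(\est)$ has the same limit law as the Cram\'er-von Mises-Smirnov (C-M-S)
statistic. A journal version is Markovich and Rodionov (2023). The regime in
which $k/L$ has a positive limit is studied in Rodionov (2021), and related
tests for distribution tails in Kantonistova and Rodionov (2021). We have not
checked the proofs in these three papers; our numbering and comparisons refer
to the 2020 text.

Our aim is a short proof of this theorem. MR expand a difference of two sums of
squares. They estimate the quadratic terms, the cross terms and a ratio of
normalizing factors separately, by Taylor expansions and the asymptotic
normality of intermediate order statistics. We work with the square root of the
sum in \eqref{stat}, which is a Euclidean distance. No cross terms arise, and
the effect of estimating $\theta$ is bounded by a one-line inequality that holds
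for every sample.

The ingredients are known. The comparison with uniform order statistics is the
idea of Theorem 2 in MR, and the cancellation \eqref{norm} below appears in
their Section 6.3, where it serves a different result. Lemma \ref{renyi} is due
to R\'enyi (1953). Treating the most extreme ranks by monotonicity is a standard
device for quantile processes (Cs\"org\H{o} and Horv\'ath 1993).

One hypothesis of MR, their condition (3.4), requires an interpretation. It is
printed for one rank, but applied to $k$ ranks at once. We prove the theorem
under a condition weaker than the one applied. We also show that the theorem is
false if (3.4) is assumed only for one prescribed sequence of ranks at a time.
That example is not used in the proof of the limit theorem.

Section \ref{S2} collects the classical facts. Section \ref{S3} states the
limit law for known $\theta$ (Theorem \ref{known}) and for estimated $\theta$
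(Theorem \ref{unknown}), the theorem of MR (Corollary \ref{MR}) and the example
(Theorem \ref{example}). Section \ref{S4} contains the proofs.

\section{Auxiliary mathematical results}\label{S2}

We write $\|\cdot\|$ for the Euclidean norm in $\mathbb R^k$. Coordinates are
numbered $0,\dots,k-1$, exponentials of vectors are taken coordinatewise, and
$a$ is the vector with $a_i=(i+0.5)/k$.

\begin{lemma}\label{renyi} (R\'enyi 1953)
Let $E_{1,l}\le\dots\le E_{l,l}$ be the order statistics of $l>k$ independent
exponential random variables (r.v.s) with mean $1/\theta$. Then
\[
U_i=\exp\{-\theta(E_{l-i,l}-E_{l-k,l})\},\qquad 0\le i<k,
\]
are distributed as the increasing order statistics of $k$ independent uniform
r.v.s on $(0,1)$. In particular, $\mathsf EU_i=(i+1)/(k+1)$.
\end{lemma}

The next lemma is the classical limit theorem which defines the $\omega^2$ law
$A_1$. We quote it without proof.

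\begin{lemma}\label{cms} (Smirnov; see Anderson and Darling 1952)
Let $U$ be the vector of increasing order statistics of $k$ independent uniform
r.v.s on $(0,1)$. As $k\to\infty$, the C-M-S statistic $\|U-a\|^2+1/(12k)$
converges in distribution to $\xi$, the integral over $[0,1]$ of a squared
Brownian bridge. The distribution function of $\xi$ is denoted by $A_1$.
\end{lemma}

MR also assume the following conditions. They matter here only for the example.

\begin{definition}\label{FS} (Ferro and Segers 2003)
Let $\mathcal F_{s,t}(u)$ be generated by the events $\{X_i>u\}$,
$s\le i\le t$. Let $\alpha_{m,q}(u)$ be the supremum of $|P(B|A)-P(B)|$ over
$1\le t\le m-q$, $A\in\mathcal F_{1,t}(u)$ with $P(A)>0$, and
$B\in\mathcal F_{t+q,m}(u)$. The Ferro-Segers conditions hold for the thresholds
$u_n$ if there are $\tau>0$ and positive integers $r_n\to\infty$,
$q_n=o(r_n)$ such that
\[
r_n\overline F(u_n)\to\tau,\quad P\{M_{r_n}\le u_n\}\to e^{-\theta\tau},\quad
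\alpha_{cr_n,q_n}(u_n)\to0\ \text{ for all }c>0 .
\]
\end{definition}

\section{Main results: the $\omega^2$ limit of the discrepancy statistic}
\label{S3}

\subsection{The statistic with known $\theta$}

As in MR, we treat $L$ and $k$ as numerical sequences tending to infinity with
$n$, where $k<l=\lfloor\theta L\rfloor$. Random $L$ is covered by Remark
\ref{random}. Put $x_i=Y_{L-i,L}-Y_{L-k,L}\ge0$. The bracket with index $L-i$ in
\eqref{stat} equals $(1-e^{-\vartheta x_i})-(1-a_i)$, so that
\begin{equation}\label{norm}
\om(\vartheta)=\|e^{-\vartheta x}-a\|^2+\frac1{12k}.
\end{equation}

Condition (3.4) of MR postulates, for each large $L$, independent exponential
r.v.s $E_1,\dots,E_l$ with mean $1/\theta$ such that
\begin{equation}\label{approx}
\Delta_i:=Y_{L-i,L}-E_{l-i,l}=o_P(i^{-1/2})
\qquad\text{if }i\to\infty,\ i/L\to0 .
\end{equation}
The statistic involves all ranks up to $k$. There are two natural ways to
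understand \eqref{approx} for many ranks at once.
\begin{enumerate}
\item[(A)] It holds along all sequences $i=i_n$ with $i\to\infty$ and
$i/L\to0$, including data-dependent ones, and $k/L\to0$.
\item[(B)] $\max_{0\le i<k}|\Delta_i-\Delta_k|=o_P(k^{-1/2})$. This is the form
used at the end of Section 6.2 of MR. There each $x_i$ is replaced by
$E_{l-i,l}-E_{l-k,l}+o_P(k^{-1/2})$, and the $k$ resulting errors are summed.
\end{enumerate}
Each of them implies the only condition we need,
\begin{equation}\label{cond}
\eta:=\max_{\sqrt k\le i\le k}\sqrt i\,|\Delta_i-\Delta_k|\toP0 .
\end{equation}
For (B) this is immediate. For (A), take the rank $i\in[\sqrt k,k]$ that
maximizes $\sqrt i|\Delta_i|$; then $\eta\le2\sqrt i|\Delta_i|\toP0$.

\begin{theorem}\label{known}
Assume \eqref{cond}, and let $U$ be the vector of Lemma \ref{renyi}. Then
$\|e^{-\theta x}-U\|\toP0$, and $\om(\theta)\tod\xi\sim A_1$.
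\end{theorem}

\subsection{The statistic with estimated $\theta$}

\begin{theorem}\label{unknown}
Assume \eqref{cond}. If $\sqrt k\,(\est-\theta)\toP0$, then
\[
\om(\est)\tod\xi\sim A_1 .
\]
\end{theorem}

\begin{corollary}\label{MR} (Theorem 3 of MR)
Assume the Ferro-Segers conditions, and \eqref{approx} in the sense (A) or (B).
Suppose that
\begin{equation}\label{rates}
\sqrt{m_n}\,(\est-\theta)\tod\zeta,\qquad \frac{k}{m_n}\to0,\qquad
\frac{(\ln L)^2}{m_n}\to0
\end{equation}
for a sequence $m_n$ and a nondegenerate r.v.\ $\zeta$. Then
$\om(\est)\tod\xi\sim A_1$.
\end{corollary}

Indeed, $\sqrt k(\est-\theta)=\sqrt{k/m_n}\;O_P(1)\toP0$.

\begin{remark}
Thus the last condition in \eqref{rates} can be deleted, and the first can be
weakened to tightness. The estimator may depend on the gaps in any way.
\end{remark}

\begin{remark}\label{random}
Let $L$ be random and let $k<l$ be a function of $n$ and $L$ with
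$k\toP\infty$. Suppose that, given $L$, the $E_i$ are independent exponential
r.v.s with mean $1/\theta$. Then both theorems remain true, with Lemmas
\ref{renyi} and \ref{cms} and Markov's inequality applied conditionally on $L$.
\end{remark}

\subsection{The need for uniformity}

One could also read \eqref{approx} as a statement about prescribed sequences of
ranks only. Under that reading Corollary \ref{MR} is false.

\begin{theorem}\label{example}
There are a stationary sequence with extremal index $\theta=1$, thresholds
$u_n$, integers $k\to\infty$ with $k/L\toP0$, and an estimator $\est$ with the
following properties. The Ferro-Segers conditions and \eqref{rates} hold.
Condition \eqref{approx} holds, with $\{E_i\}$ independent of $L$, for every
sequence of ranks that depends only on $n$ and $L$. Nevertheless,
$\om(\est)\toP\infty$.
\end{theorem}

Here $L$ is the actual, random, number of gaps, and limits involving it are in
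probability.

\section{Proofs}\label{S4}

\subsection{Proof of Lemma \ref{renyi}}

Put $t=E_{l-k,l}$ and $z_i=E_{l-i,l}-t$. On the set $t>0$,
$z_0>\dots>z_{k-1}>0$, their joint density is proportional to
$(1-e^{-\theta t})^{l-k-1}e^{-(k+1)\theta t}\prod_ie^{-\theta z_i}$.
Integrating out $t$ shows that $z$ is an ordered exponential sample of size
$k$. Hence $U=e^{-\theta z}$ is an ordered uniform sample. Its $k+1$ spacings
are exchangeable, which gives the means. \qed

\subsection{Proof of Theorem \ref{known}}

Put $j=\lceil\sqrt k\,\rceil$ and $v=e^{-\theta x}$, so that
$v_i=U_ie^{-\theta(\Delta_i-\Delta_k)}$. We work on the event $\{\eta\le1\}$,
whose probability tends to one. Since $\theta\le1$ and $|e^s-1|\le2|s|$ for
$|s|\le1$,
\[
|v_i-U_i|\le2\eta\,U_i/\sqrt i,\qquad j\le i<k .
\]
In particular, $v_j\le3U_j$. Both $v_i$ and $U_i$ are nondecreasing in $i$, so
for $i<j$ both lie in $[0,3U_j]$. Using $U_i^2\le U_i$, we obtain
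\[
\|v-U\|^2\le9\bigl(\sqrt j\,U_j\bigr)^2+4\eta^2\sum_{i=j}^{k-1}\frac{U_i}{i}.
\]
By Lemma \ref{renyi}, the mean of $\sqrt j\,U_j$ is $O(k^{-1/4})$ and the mean of
the sum is at most $2$. Markov's inequality and \eqref{cond} give
$\|v-U\|\toP0$. Therefore $\|v-a\|=\|U-a\|+o_P(1)\tod\sqrt\xi$, by the triangle
inequality and Lemma \ref{cms}. Now apply \eqref{norm}. \qed

\subsection{Proof of Theorem \ref{unknown}}

For $y\ge0$ and $s>0$ we have $ye^{-sy}\le1/s$. Integration in $s$ gives
\begin{equation}\label{lip}
|e^{-\vartheta y}-e^{-\theta y}|\le|\ln(\vartheta/\theta)|,
\qquad y\ge0,\ \vartheta>0 .
\end{equation}
With probability tending to one $\est>0$, and then
\begin{equation}\label{plug}
\|e^{-\est x}-e^{-\theta x}\|\le\sqrt k\,|\ln(\est/\theta)|\toP0 .
\end{equation}
By the triangle inequality and Theorem \ref{known},
$\|e^{-\est x}-a\|\tod\sqrt\xi$. Now apply \eqref{norm}. \qed

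\medskip
This completes the proof of the limit theorem.

\subsection{Proof of Theorem \ref{example}}

We rearrange an i.i.d.\ sequence so as to lengthen some gaps whose lengths lie
in a narrow random window. A prescribed rank is unlikely to meet the window, but
the sum over all ranks detects it. Below, ``w.h.p.''\ means with probability
tending to one.

\medskip\noindent\emph{Construction.}
Let $V_t$, $t\in\mathbb Z$, be i.i.d.\ uniform on $(0,1)$. For each sufficiently
large power of two $h$, called a level, put
\[
p=h^{-2},\qquad b=\lfloor h^{39/20}\rfloor,\qquad\text{so that}\quad
bp\sim h^{-1/20}.
\]
Let $W=W_h$ be uniform on the first $h^2$ integers above $\frac12h^2\ln h$.
These r.v.s are independent of each other and of $\{V_t\}$, and $W>4b$. Call $t$
a \emph{hit} if $V_t<p$. Suppose that three successive hits $t_0<t_1<t_2$ satisfy
\[
t_1-t_0\in(W-b,W],\qquad t_2-t_1\in(2b,3b],\qquad V_{t_1}>p/2,
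\]
and that $p<V_t<2p$ for some $t\in(t_1+b,t_1+2b]$. Then swap the values at $t_1$
and at the first such $t$. All conditions refer to the original sequence.

Swaps of one level occupy disjoint intervals $[t_1,t_2)$. Swaps of different
levels involve disjoint ranges of values $(p/2,2p)$. So all swaps can be made
together, and they produce a stationary sequence $V'_t$. Put $X_t=-V'_t$. Given
$n$, choose $h$ with $h^3\le n<8h^3$ and set
\begin{gather*}
u_n=-p,\qquad r_n=h^2,\qquad q_n=6b,\\
k=\lceil9\sqrt h\,\rceil,\qquad m_n=np\in[h,8h),\qquad \est=N/m_n .
\end{gather*}
The exceedances of $u_n$ are the hits, some of them moved by swaps of level $h$;
other levels have no effect. If $t_1$ is moved, then $t_0$ and $t_2$ are not,
because $W-b>3b$. Thus a swap turns one gap in $(W-b,W]$ into a gap in
$(W,W+2b]$ and shortens one gap of length at most $3b$.

\medskip\noindent\emph{The Ferro-Segers conditions.}
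For any $y\in(0,1)$, the set $\{t:V_t<y\}$ is affected by at most one level, and
the number of its points in any interval changes by at most two. By
stationarity $V'_t$ is uniform, so $r_n\overline F(u_n)=1$.

Call two hits \emph{close} if their distance is at most $3b$. Then
\begin{equation}\label{close}
P\{R\text{ given consecutive integers contain two close hits}\}\le3bp^2R .
\end{equation}
A swap of level $h$ can involve a point of $[t,t']$ only if $[t-2b,t'+3b]$
contains two close hits. For $t'-t=O(1/p)$ this has probability $O(bp)=o(1)$.
Applying this to the level that affects $y=\tau/m$, we get
$P\{M_m\le-\tau/m\}\to e^{-\tau}$ for every $\tau>0$. So the extremal index is
$1$, and $P\{M_{r_n}\le u_n\}\to e^{-1}$.

An event $A\in\mathcal F_{1,t}(u_n)$ is determined by $W$ and
$\{V_s:s\le t+3b\}$. For $B\in\mathcal F_{t+6b,cr_n}(u_n)$, let $B^0$ be the same
event with hits in place of exceedances. Let $D$ be the event that
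$[t+4b,cr_n+3b]$ contains two close hits. Then $B^0$ and $D$ are independent of
$A$, and $B$ coincides with $B^0$ outside $D$. Hence
$|P(B|A)-P(B)|\le2P(D)=O(bp)$, uniformly in $t$, $A$ and $B$.

\medskip\noindent\emph{Conditions \eqref{rates} and \eqref{approx}.}
A superscript $0$ marks quantities computed from the hits in $[1,n]$. By
\eqref{close} with $R=O(h^2\ln h)$, w.h.p.\ neither $1$ nor $n$ lies in the
segment $[t_0,t_2]$ of a swap of level $h$. In that case $N=N^0$. Since $N^0$ is
binomial with parameters $n$ and $p$, \eqref{rates} holds with a standard normal
$\zeta$, and $k/L\toP0$.

Let $E_0,E_1,\dots$ be i.i.d.\ standard exponential r.v.s independent of $N$, and
put $\Gamma=E_0+\dots+E_N$. Given $N$, the points
$n(E_0+\dots+E_{i-1})/\Gamma$, $1\le i\le N$, are an ordered uniform sample on
$(0,n)$. Rounded up, they are distinct w.h.p., since $N^2/n\toP0$. Given that
they are distinct, they form a uniformly chosen $N$-subset of $\{1,\dots,n\}$.
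The hits, given their number, also form a uniformly chosen subset. So the laws
of ($N$, rounded points) and ($N$, hits) are at total variation distance $o(1)$.

By a maximal coupling conditional on $N$, we may take $\{E_i\}$, still
independent of $N$, such that w.h.p.\ the rounded points are the hits. Then the
order statistics of $E_1,\dots,E_L$ satisfy, w.h.p.,
\begin{equation}\label{couple}
\max_{0\le i<L}\Bigl|Y^0_{L-i,L}-\frac N\Gamma E_{L-i,L}\Bigr|\le\frac Nn .
\end{equation}
Here $N/n=O_P(h^{-2})$ and $N/\Gamma=1+O_P(h^{-1/2})$.

Let $i$ depend only on $n$ and $L$, with $i\to\infty$ and $i/L\to0$. Given $L$,
the r.v.\ $E_{L-i,L}$ has mean $\sum_{s=i+1}^Ls^{-1}$ and variance
$\sum_{s=i+1}^Ls^{-2}$, so it equals $\ln(L/i)+o_P(1)$. Since
$\sqrt{i/L}\,\ln(L/i)\to0$, \eqref{couple} gives
\begin{equation}\label{iid}
Y^0_{L-i,L}=E_{L-i,L}+o_P(i^{-1/2})=\ln(L/i)+o_P(1).
\end{equation}
The swaps change gap lengths only within $[1,3b]$ and within $(W-b,W+2b]$. They
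therefore preserve the order statistic $T^0_{L-i,L}$ unless it lies in one of
these intervals. The first case has probability $o(1)$ by \eqref{iid}. The
second has probability at most $3bp+o(1)$, because $W$ is independent of the hits
and $L=L^0$ w.h.p. So $Y_{L-i,L}=Y^0_{L-i,L}$ w.h.p., and \eqref{approx} follows
from \eqref{iid}.

\medskip\noindent\emph{Divergence.}
Let $d$ be the number of swaps of level $h$ with $[t_0,t_2]\subset[1,n]$, and
condition on $W$. The positive hits cut $\{V_t\}$ into i.i.d.\ cycles. Whether a
hit after the first is moved depends only on the two adjacent cycles. The four
conditions for a swap contribute factors of order $bp\,h^{-1/2}$, $bp$, $1$ and
$bp$ to its probability, which is thus of order $h^{-13/20}$, uniformly in $W$.
Among the hits numbered $2,\dots,h/2$, the number moved therefore has mean of
order $h^{7/20}$ and variance at most three times the mean. As $N^0>h/2$ w.h.p.,
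Chebyshev's inequality gives $d\ge c_0h^{7/20}$ w.h.p.\ for some $c_0>0$. Hence
$d^3/k^2\toP\infty$.

By \eqref{iid}, $Y^0_{L-k,L}\le\frac12\ln h+\ln\frac89+o_P(1)$, whereas
$NW/n\ge\frac12\ln h-o_P(1)$. Thus $T_{L-k,L}=T^0_{L-k,L}\le W$ w.h.p. If $\nu$
gaps exceed $W$ before the swaps, then $\nu+d\le k$ exceed it afterwards. With
$w=\exp(Y_{L-k,L}-NW/n)$, this means that
\[
e^{-x_i}<w\le e^{-x^0_i},\qquad \nu\le i<\nu+d .
\]
For each such $i$, one of $e^{-x_i}$ and $e^{-x_i^0}$ is at least as far from
$a_i$ as $w$ is. The $a_i$ have spacing $1/k$, so w.h.p.
\[
\|e^{-x}-a\|^2+\|e^{-x^0}-a\|^2\ge\sum_{i=\nu}^{\nu+d-1}(a_i-w)^2
\ge\frac{d^3-d}{12k^2}\toP\infty .
\]
On the other hand, \eqref{couple} and \eqref{lip} give, w.h.p.,
\[
\|e^{-x^0}-U\|\le\sqrt k\,\bigl(2N/n+|\ln(N/\Gamma)|\bigr)\toP0 ,
\]
so $\|e^{-x^0}-a\|=O_P(1)$ by Lemmas \ref{renyi} and \ref{cms}. Consequently
$\|e^{-x}-a\|\toP\infty$. By \eqref{plug} and \eqref{norm},
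$\om(\est)\toP\infty$. \qed

\end{document}
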